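# Limits of the recovery step for Newton backtracking methods, with applications to the steady Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Newton backtracking method exhausts its step-length reductions, some codes take the rejected Newton step anyway, hoping that this *recovery step* will escape a local minimizer of the residual norm. We establish limits on this device for quadratic systems, such as Galerkin discretizations of the steady Navier–Stokes equations, just past a simple turning point.

With exact Newton steps and either constant or quadratic-interpolation backtracking, the method takes infinitely many recovery steps and never converges, for all but an arbitrarily small fraction of initial guesses near the turning point. The iterates are captured by a line that joins two complex solutions. With small forcing terms, no choice of step-length factors in $(0,1]$ succeeds from nearby initial guesses if the step lengths have a bound smaller than the distance, along the null vector, to the next singular Jacobian. For an explicit solvable Galerkin system, this holds with no bound on the steps.

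## 1 Introduction

Newton and Newton–Krylov methods for a system $F(u)=0$ are commonly globalized by backtracking, in which a trial step is shortened until it reduces $\|F\|$ sufficiently. The basic guarantee is due to Eisenstat and Walker [5, Th. 6.1]: for continuously differentiable $F$, a limit point of the iterates at which the Jacobian $F'$ is nonsingular is a solution, and the iterates converge to it. This leaves open what to do near a local minimizer of $\|F\|$ that is not a solution. There the trial steps become long, and the allowed number of reductions may run out.

Pawlowski, Shadid, Simonis, and Walker [12, §6] discuss this failure in their study of globalizations for the Navier–Stokes equations. Their implementation can respond by taking the original trial step, which they call a recovery step. They report an instance in which this leads to success, and they suggest escape from the basin of a minimizer as the explanation. It is natural to ask whether recovery steps can strengthen the convergence theory for such problems.

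The purpose of this paper is to give a negative answer in a common situation. Suppose that a parameter, such as the Reynolds number, has been moved slightly past a turning point of a solution branch. Two solutions have then disappeared and left a residual minimizer behind. If $F$ is quadratic, they survive as complex solutions, and the real line joining them is invariant under Newton steps of every length. A recovery step may travel far, but it travels close to this line, and the following steps bring it back.

We prove two theorems. The first is a lower bound on the length of a step that can escape. It allows inexact solves and arbitrary damping. The second concerns backtracking with recovery steps of unlimited length and exact solves, including the quadratic-interpolation strategy favored in [12]. It shows that failure has probability tending to one near *every* simple turning point of *every* quadratic system. In particular, the conclusion of [5, Th. 6.1] is lost when recovery steps are added.

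Earlier failure results for line searches include those of Powell [14], Byrd, Marazzi, and Nocedal [2], and Mascarenhas [10]. Backtracking failure on flow problems is examined in [17]. These works concern methods that insist on descent, which is the requirement that recovery steps abandon.

The closest work on our mechanism concerns the undamped method. Invariance of the line through two solutions of a quadratic system is known [7], [9]. Hubbard and Papadopol [7] study the invariant circles in these lines, and their stable manifolds, for two equations in $\mathbb C^2$. Real planar Newton maps are studied in [13] and [4]. The idea that an invariant subspace carrying chaotic dynamics can attract a set of positive measure is familiar from [1], and the halving of the error near a singular solution from [15] and [6]. To our knowledge, capture in arbitrary dimension in the presence of backtracking and recovery is new, as is the bound for arbitrary damping.

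In §2 we describe the methods, and in §3 the equations. A test problem is given in §4 and the results in §5. We discuss their scope in §6 and conclude in §7. Proofs are in the appendix. Throughout, $\|\cdot\|$ is a fixed inner-product norm on $\mathbb R^n$, with $n\ge2$.

## 2 The numerical methods

### 2.1 General damping

A *damped inexact Newton sequence* is any sequence satisfying
$$
u_{k+1}=u_k+\lambda_ks_k,\qquad 0<\lambda_k\le1,\qquad
\|F(u_k)+F'(u_k)s_k\|\le\eta_k\|F(u_k)\|. \tag{2.1}
$$
The $\eta_k$ are the forcing terms. No descent is required, and the $\lambda_k$ may be chosen with complete knowledge of $F$. Thus (2.1) covers backtracking with or without recovery, nonmonotone and randomized damping, and any line search that does not lengthen the trial step.

### 2.2 Backtracking with recovery

The following is the backtracking method of [5] and [12], with exact solves and the recovery option.

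**Algorithm NBR: Newton Backtracking Method with Recovery**

> LET $u_0$, $t\in(0,1/2)$, AND AN INTEGER $m\ge0$ BE GIVEN.
>
> FOR $k=0,1,\dots$ DO:
>
> 1. SOLVE $F'(u_k)s_k=-F(u_k)$ AND SET $\lambda=1$.
> 2. WHILE $\|F(u_k+\lambda s_k)\|>(1-t\lambda)\|F(u_k)\|$ AND FEWER THAN $m$ REDUCTIONS HAVE BEEN MADE, CHOOSE $\theta$ AND UPDATE $\lambda\leftarrow\theta\lambda$.
> 3. IF THE LAST TRIAL IS STILL REJECTED, RESET $\lambda=1$ (RECOVERY STEP).
> 4. SET $u_{k+1}=u_k+\lambda s_k$.

We consider two rules for the reduction factor.

- **(C)** $\theta$ is a constant in $(0,1)$.
- **(Q)** $\theta$ is the point of $[1/10,1/2]$ nearest to
$$
\hat\theta=\frac{\lambda\|F(u_k)\|^2}{\|F(u_k+\lambda s_k)\|^2-(1-2\lambda)\|F(u_k)\|^2}. \tag{2.2}
$$

Rule (Q) is the safeguarded quadratic interpolation used in [12]. For a rejected trial, the denominator in (2.2) is at least $\lambda\|F(u_k)\|^2$. Under either rule, all trial values of $\lambda$ are at least some $\lambda_{\min}>0$. The choice $m=0$ gives Newton's method with full steps.

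## 3 The discretized equations

A Galerkin discretization of the steady Navier–Stokes equations seeks a velocity $\mathbf u$ and a pressure $P$ in finite-dimensional spaces such that
$$
\nu(\nabla\mathbf u,\nabla\mathbf w)+(\mathbf u\cdot\nabla\mathbf u,\mathbf w)-(P,\nabla\cdot\mathbf w)=(\mathbf f,\mathbf w),\qquad(\nabla\cdot\mathbf u,q)=0
$$
for all test functions $\mathbf w,q$. These equations are quadratic in the unknown coefficients. So are the Galerkin equations for Boussinesq convection. We therefore consider
$$
F(u,\mu)=f_\mu+L_\mu u+B_\mu(u,u), \tag{3.1}
$$
where $L_\mu$ is linear, $B_\mu$ is symmetric and bilinear, and the coefficients depend smoothly on a real parameter $\mu$. We write $F'$ for the Jacobian in $u$.

**Assumption 3.1** *The point $(u_*,0)$ is a simple turning point of* (3.1). *That is, $F(u_*,0)=0$, the right and left null spaces of $F'(u_*,0)$ are spanned by a unit vector $v$ and a vector $\psi$, and*
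$$
\psi^TB_0(v,v)>0,\qquad\psi^T\partial_\mu F(u_*,0)>0 .
$$

If these two numbers are nonzero, their signs can be arranged by changing the signs of $\psi$ and $\mu$. See [3] for turning points in fluid mechanics.

**Lemma 3.2** *Suppose that Assumption* 3.1 *holds. For small $\mu>0$ there are a point $a_\mu=u_*+O(\mu)$, a unit vector $v_\mu=v+O(\mu)$, and a number $\varepsilon>0$, with $\varepsilon^2/\mu$ tending to a positive limit, such that*
$$
F(a_\mu+xv_\mu,\mu)=(x^2+\varepsilon^2)B_\mu(v_\mu,v_\mu)\qquad\text{for all }x. \tag{3.2}
$$
*Moreover, $\|F(\cdot,\mu)\|$ has a local minimizer within $O(\sqrt\mu)$ of $u_*$ that is not a solution.*

The complex solutions are $a_\mu\pm i\varepsilon v_\mu$. We denote the real line $a_\mu+\mathbb Rv_\mu$ by $\ell_\mu$, and we define
$$
R_*=\inf\{|x|:\ x\in\mathbb R\setminus\{0\},\ F'(u_*+xv,0)\text{ is singular}\}\in(0,\infty].
$$
Since $F'$ is affine in $u$, this number is determined by one generalized eigenvalue problem.

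## 4 A test problem

For $u\in\mathbb R^3$, let
$$
Q(u)=\begin{pmatrix}-u_1u_2-u_2u_3-u_3^2\\ u_1^2+u_1u_3+u_2u_3\\ u_1u_3-u_2^2\end{pmatrix},\qquad
F(u,\mu)=u+Q(u)-(1-\mu)\begin{pmatrix}0\\1\\-1\end{pmatrix}. \tag{4.1}
$$
Since $u^TQ(u)=0$, we have $u^TF>0$ on large spheres. By Brouwer's theorem, a solution exists for every $\mu$.

Take the Euclidean norm, $u_*=(0,1,0)^T$, and $v=(1,0,0)^T$. Then $F(u_*,0)=0$ and
$$
F'(u_*+xv,0)=\begin{pmatrix}0&-x&-1\\2x&1&1+x\\0&-2&1+x\end{pmatrix},\qquad\det F'=2x(x^2+x+2).
$$
With $\psi=(3,2,1)^T$, the two numbers in Assumption 3.1 are $2$ and $1$. Furthermore, $R_*=\infty$, and $B_0(v,\cdot)$ is nonsingular because the determinant has degree three.

System (4.1) is a Galerkin system for the $2\pi$-periodic Navier–Stokes equations, in a space chosen for the purpose. For $j=1,2,3$, let $(l_j,a_j,b_j)$ be $(u_1+u_3,u_1,u_2)$, $(u_3,u_1,u_3)$, and $(u_2,u_3,u_2)$, respectively. In spatial coordinates $X_1,X_2,X_3$, define the divergence-free field
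$$
\mathbf u[u]=\Big(\sum_j\tfrac4j\,l_j\cos jX_2,\ \ 0,\ \ \sum_j\big[a_j\sin jX_1\cos jX_2+b_j\cos jX_1+c_j\cos(j+3)X_1\big]\Big),
$$
where the $c_j$ are linear forms in $u$. With inner products normalized as means,
$$
(\mathbf u[u]\cdot\nabla\mathbf u[u],\mathbf u[w])=\sum_jl_j(u)\big(a_j(u)b_j(w)-b_j(u)a_j(w)\big)=w^TQ(u).
$$
The $c_j$ add an arbitrary positive semidefinite form to the viscous term. For small $\nu$, they can therefore be chosen so that $\nu(\nabla\mathbf u[u],\nabla\mathbf u[w])=w^Tu$. A suitable body force then gives (4.1).

## 5 Results

Our first result applies to every damping strategy. The proof is in §A2.

**Theorem 5.1** *Suppose that Assumption* 3.1 *holds, and let $\kappa>0$ and $0<R<R_*$. If $R_*=\infty$ and $B_0(v,\cdot)$ is nonsingular, then $R=\infty$ is also allowed. There are a ball $U$ about $u_*$ and positive constants $\mu_*,\eta_*,c$ with the following property. For $0<\mu<\mu_*$, every sequence* (2.1) *with*
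$$
u_0\in U,\qquad\|\lambda_ks_k\|\le R,\qquad\eta_k\le\frac{\eta_*}{1+\|u_k-u_*\|}
$$
*satisfies, for all $k$,*
$$
\operatorname{dist}(u_k,\ell_\mu)\le\kappa\,(1+\|u_k-u_*\|),\qquad\|F(u_k,\mu)\|\ge c\mu. \tag{5.1}
$$
*For finite $R$, the condition on the forcing terms can be replaced by $\eta_k\le\eta_*$.*

Neither the ball nor the tolerance $\eta_*$ shrinks with $\mu$. Applying the theorem to §4 gives the following.

**Corollary 5.2** *There is a ball $U$ such that, for all small $\mu>0$, the Galerkin system* (4.1) *has a solution, but no sequence of exact Newton steps with factors $\lambda_k\in(0,1]$ that starts in $U$ has a solution as a limit point.*

When $R_*$ is finite, a recovery step can pass other singular Jacobians on the line, and these can deflect the returning iterates. Our main result shows that escape is nevertheless rare. It requires no assumption on $R_*$ or on $B_0(v,\cdot)$, so pressure unknowns and linear constraints are allowed. The proof is in §A3.

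**Theorem 5.3** *Suppose that Assumption* 3.1 *holds. Fix $t$, $m$, and rule* (C) *or* (Q) *in Algorithm* NBR. *For each $\delta>0$ there is a $\rho_*>0$ such that the following holds whenever $0<\rho<\rho_*$ and $0<\mu<\rho_*\rho^2$. For all $u_0$ in the ball of radius $\rho$ about $u_*$, except for a fraction at most $\delta$ of its volume, all iterates are defined and:*

1. *$\operatorname{dist}(u_k,\ell_\mu)\to0$ at least geometrically;*
2. *$\liminf_k\|F(u_k,\mu)\|>0$, so no limit point is a solution;*
3. *infinitely many recovery steps are taken;*
4. *there is a limit point at which the Jacobian is nonsingular.*

## 6 Additional remarks on failure and robustness

- *The threshold $R_*$.* Suppose that $\det F'(u_*+xv,0)$ changes sign at some $x_1$ with $|x_1|=R_*$. Then Theorem 5.1 is false for every $R>R_*$. Indeed, a singular point persists on $\ell_\mu$ near $x=x_1$. Start on $\ell_\mu$ at a very small $x$ of the opposite sign. By (3.2), the Newton step is $-(x^2+\varepsilon^2)v_\mu/(2x)$, so a damped step of length $R_*+o(1)$ reaches the singular point. There any null vector can be added to the Newton step. By (A1.1) below, these vectors are uniformly transverse to the line, so the first bound in (5.1) fails for small $\kappa$. We do not claim that a solution is then found.

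- *The quadratic structure.* Some global structure is necessary. If $F$ is altered outside a small ball to be a nonsingular affine map with its zero outside that ball, then any step out of the ball is followed by exact convergence.

- *The experiment in* [12]. That computation uses a stabilized residual that is not exactly quadratic, inexact solves, a norm rescaled at each step, and a zero initial guess. Our results do not contradict the escape observed there.

- *What is not covered.* Theorem 5.3 assumes exact arithmetic and exact solves, and it does not treat cubic interpolation. Its constant $\rho_*$ depends on the system and on the algorithm parameters, including $m$, and we do not estimate it. Neither theorem treats dogleg steps or factors $\lambda_k>1$.

## 7 Conclusions

Just past a simple turning point of a quadratic system, the obstacle to a line-search Newton method is an entire line, of which the residual minimizer marks only a small part. With small forcing terms, no damping strategy escapes using steps bounded by a constant below $R_*$. With exact solves, constant and quadratic-interpolation backtracking fail from most nearby initial guesses even when recovery steps are unlimited in number and length. This suggests that a response to repeated backtracking failure should change the direction of the step or follow the solution branch around the turning point.

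## Appendix

Below, $|\cdot|$ is the Euclidean norm. The letter $K$ denotes positive constants, independent of small $\mu$, that may change from line to line.

### A1 A normal form: proof of Lemma 3.2

Consider the following variant of the extended system of [11], with unknowns $(a,w,e)$:
$$
F(a,\mu)=eB_\mu(w,w),\qquad F'(a,\mu)w=0,\qquad\|w\|^2=1 .
$$
At $\mu=0$ it has the solution $(u_*,v,0)$. With $A=F'(u_*,0)$, the homogeneous linearized equations are
$$
A\dot a=\dot eB_0(v,v),\qquad2B_0(v,\dot a)+A\dot w=0,\qquad\langle v,\dot w\rangle=0 .
$$
Applying $\psi^T$ to the first gives $\dot e=0$, so $\dot a$ is a multiple of $v$. Applying it to the second gives $\dot a=0$, and then $\dot w=0$. The implicit function theorem yields a smooth solution $(a_\mu,v_\mu,e_\mu)$, with
$$
\frac{de_\mu}{d\mu}\Big|_{\mu=0}=\frac{\psi^T\partial_\mu F(u_*,0)}{\psi^TB_0(v,v)}>0 .
$$
Set $\varepsilon^2=e_\mu$. Expansion about $a_\mu$ gives (3.2).

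The matrix $A_\mu=F'(a_\mu,\mu)$ has rank $n-1$ and a left null vector $\psi_\mu$ that is continuous in $\mu$. Let the columns of $Z_\mu$ be a continuous basis of $\{w:\psi_\mu^TB_\mu(v_\mu,w)=0\}$, which is a complement of $v_\mu$. Then $S_\mu=[B_\mu(v_\mu,v_\mu),\ A_\mu Z_\mu]$ is nonsingular. Also $2B_\mu(v_\mu,Z_\mu y)$ lies in the range of $A_\mu$, so it equals $A_\mu Z_\mu Cy$ for some matrix $C$. Hence $F(a_\mu+xv_\mu+Z_\mu y,\mu)=S_\mu H(x,y)$, where $H=(H_0,H_1)$ and
$$
H_0=x^2+\varepsilon^2+\alpha(y,y),\qquad H_1=(I+xC)y+\beta(y,y). \tag{A1.1}
$$
The matrix $C$ and the symmetric bilinear maps $\alpha,\beta$ are continuous in $\mu$, including at $\mu=0$. On $\ell_\mu=\{y=0\}$ the Jacobian is $\operatorname{diag}(2x,I+xC)$. In particular, $R_*>0$.

Finally, put $x=\varepsilon\xi$ and $y=\varepsilon^2z$. As $\mu\to0$, $\|F\|/\varepsilon^2$ converges locally uniformly to $\|S_0(1+\xi^2,z)\|$. This function has a unique minimizer and a positive minimum, which gives the required local minimizer. ∎

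### A2 General damping: proof of Theorem 5.1

#### The trapping region

Choose $R'\in(R,R_*)$, or $R'=\infty$ if $R=\infty$, and write $X=1+|x|$. For small $\mu$,
$$
|(I+xC)^{-1}|\le K/X\qquad\text{for }|x|<R'. \tag{A2.1}
$$
This follows by compactness. When $R=\infty$, we also use the nonsingularity of $C$, which is equivalent to that of $B_0(v,\cdot)$. Fix $c_0>0$ so small that (A1.1) and (A2.1) imply
$$
|y|\le K|H_1|/X,\qquad|\alpha(y,y)|\le K|H_1|\qquad\text{if }|x|<R',\ |y|<c_0X. \tag{A2.2}
$$

We shall choose, in this order, a small $h_1$, a large $p$, a small $\delta$, a small $\tau\le h_1$, and a small $\eta_*$. We then require $\varepsilon^2\le\delta\tau$. The constants $K$, and those in $O(\cdot)$, are independent of these choices. Define
$$
g(h)=\delta(\tau+h)\cdot\begin{cases}1,&h\le h_1,\\ \exp(p/\sqrt h-p/\sqrt{h_1}),&h>h_1,\end{cases}
$$
$$
\Omega=\{(x,y):\ |x|<R',\ |y|<c_0X,\ |H_1|<g(H_0)\}.
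$$
Set $\gamma=\exp(-p/\sqrt{h_1})$ and $b=g(H_0)$. In $\Omega$, (A2.2) gives
$$
\tau+H_0=(\tau+x^2)(1+O(\delta)),\qquad\tfrac12\gamma\delta(\tau+x^2)\le b\le2\delta(\tau+x^2),\qquad|y|\le Kb/X\le K\delta X. \tag{A2.3}
$$
Also $\varepsilon^2\le H_0+K|H_1|\le K|H|$. Thus (5.1) holds on $\Omega$ when $\delta$ is small. For small $\mu$, the set $\Omega$ contains a fixed ball about $u_*$. It is uniformly bounded when $R$ is finite, which accounts for the last sentence of the theorem. It remains to show that $\Omega$ is invariant.

#### Estimates for one step

Let $(\sigma,w)$ be a trial step from a point of $\Omega$, with linear residual $r=(r_0,r_1)$:
$$
2x\sigma+2\alpha(y,w)=-H_0+r_0,\qquad\sigma Cy+(I+xC+2\beta(y,\cdot))w=-H_1+r_1. \tag{A2.4}
$$
Since $|H|\le K(\tau+x^2)$, we can choose $\eta_*$ so that $|r|\le\tau b/X$. Put $d=\lambda\sigma$ and $W=\lambda|w|$, and mark new values with a plus sign. Because $H$ is quadratic,
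$$
\begin{aligned}
H_0^+&=(1-\lambda)H_0+\lambda r_0+d^2+\lambda^2\alpha(w,w),\\
H_1^+&=(1-\lambda)H_1+\lambda r_1+\lambda dCw+\lambda^2\beta(w,w).
\end{aligned} \tag{A2.5}
$$
By (A2.1) and (A2.3), the matrix multiplying $w$ in the second equation of (A2.4) has an inverse bounded by $K/X$. Hence
$$
|w|\le K(b/X)(1+|\sigma|/X). \tag{A2.6}
$$

Suppose first that $x^2\ge\tau$. Then $b/X\le4\delta|x|$, $H_0=x^2(1+O(\delta))$, and $|\alpha(y,w)|\le K\delta^2(x^2+|x\sigma|)$. Equations (A2.4)–(A2.6) give
$$
\sigma=-\tfrac x2(1+O(\delta)),\qquad|w|\le K\delta|x|,\qquad H_0^+=H_0\big[(1-\tfrac\lambda2)^2+O(\delta\lambda)\big].
$$
Consequently,
$$
|d|\ge\lambda|x|/3,\qquad H_0/5\le H_0^+\le(1-\lambda/2)H_0. \tag{A2.7}
$$
Moreover, $|x|/3\le|x^+|\le|x|$ and $|y^+|\le K\delta|x|<c_0X^+$.

Suppose instead that $x^2<\tau$. Then $W\le K\delta\tau(1+|d|)$, and again $|y^+|<c_0X^+$. For finite $R$, the bound on the step gives $|d|\le R+KW$, so $|x^+|<R'$ if $\tau$ is small.

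#### Invariance

We must still prove $|H_1^+|<g(H_0^+)$. There are three cases.

*Case 1: $H_0^+\le h_1$.* By (A2.7), or because $x^2<\tau$, we have $x^2\le6h_1$ and $\lambda x^2\le\lambda\tau+3|xd|$. Then (A2.6) gives
$$
W\le K\delta(\tau+x^2)(\lambda+|d|)\le K\delta(\lambda\tau+\sqrt{h_1}\,|d|).
$$
For small $h_1$, it follows that $K|d|W+KW^2\le\delta d^2+K\delta\lambda\tau^2$, and that $2|r|\le\delta\tau/2$. By (A2.5),
$$
|H_1^+|-\delta H_0^+\le(1-\lambda)\delta\tau+\tfrac12\lambda\delta\tau+K\delta\lambda\tau^2<\delta\tau ,
$$
as required.

*Case 2: $H_0^+>h_1$ and $x^2<\tau$.* Here (A2.5) gives $|H_1^+|\le K\delta\tau(1+d^2)$ and $H_0^+\ge d^2/2-1$. For small $\tau$,
$$
|H_1^+|\le K\delta\tau H_0^+/h_1<\gamma\delta H_0^+\le g(H_0^+).
$$

*Case 3: $H_0^+>h_1$ and $x^2\ge\tau$.* Put $(\sigma',w')=(\sigma+x/2,\ w+y/2)$. This vector satisfies (A2.4) with right-hand sides $r_0-\varepsilon^2$ and $r_1-y/2$. Therefore
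$$
|w'|\le K(b/X^2)(1+|\sigma'|),\qquad2|x\sigma'|\le b/X+\varepsilon^2+K(b/X)|w'| .
$$
Since $b/X\le4\delta|x|$ and $\varepsilon^2\le\delta|x|$, we obtain $|\sigma'|\le K\delta$ and $|w'|\le Kb/X^2$. Substitution in (A2.5) yields
$$
H_0^+=(1-\tfrac\lambda2)^2H_0+O(\lambda X),\qquad H_1^+=(1-\tfrac\lambda2)^2H_1+O(\lambda b/X).
$$
By (A2.7), $H_0>h_1$, so $X$ and $\sqrt{H_0}$ are comparable with constants depending on $h_1$. Thus
$$
|H_1^+|\le b\,\frac{H_0^+}{H_0}\Big(1+\frac{K_1\lambda}{\sqrt{H_0}}\Big),
$$
where $K_1$ depends on $h_1$ but not on the later choices. On the other hand, (A2.7) gives
$$
g(H_0^+)\ge b\,\frac{H_0^+}{H_0}\exp\Big(\frac{p\lambda}{4\sqrt{H_0}}\Big).
$$
Taking $p=4K_1$ completes the proof. ∎

### A3 Backtracking with recovery: proof of Theorem 5.3

We first show that most orbits on the line seldom come very near a singular Jacobian. We transfer this property to orbits near the line, and then show that most initial guesses produce such orbits.

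#### The iteration on the line

On $\ell_\mu$, put $x=\varepsilon\xi$ and $\chi=1+\xi^2$. By (3.2), Algorithm NBR acts on $\xi$ by an odd map $T$ that is independent of $F$ and $\mu$. For $\xi>0$, a trial factor $\lambda$ moves $\xi$ to $\xi-d$, where $d=\lambda\chi/(2\xi)$. The trial is accepted exactly when
$$
d\le2(1-t)\xi. \tag{A3.1}
$$
A full step is therefore accepted when $|\xi|\ge1$. A full step is also taken, as a recovery step, when $|\xi|$ is small.

**Lemma A.1** *The map $T$ has finitely many rational branches, and their zeros have order at most two. On each compact set of nonzero $\xi$, the quantity $E=|\xi T'/T|$ has a lower bound greater than one.*

*Proof.* On a branch with constant $\lambda$,
$$
T=\frac{(2-\lambda)\xi^2-\lambda}{2\xi},\qquad E=\frac{(2-\lambda)\xi^2+\lambda}{|(2-\lambda)\xi^2-\lambda|},
$$
and the claims are clear. This settles rule (C).

For rule (Q), let $\xi>0$, $e=d-2\xi$, and $D=2\chi+e^2$. Formula (2.2) becomes
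$$
\hat\theta=\frac{4\xi^2}{\lambda D}=\frac{2\xi\chi}{dD}.
$$
Since $\hat\theta d\le\xi$, a reduction with $\hat\theta\ge1/10$ is followed by acceptance. Thus a nonconstant final factor arises only from a rejected $\lambda=10^{-j}$ with $1/10\le\hat\theta\le1/2$.

The inequality $\hat\theta\le1/2$ is equivalent to $e(2\chi+2\xi e+e^2)\ge0$, and hence to $e\ge0$. On this branch, $T=\xi e^2/D$ and $\xi e'=-e-(4-\lambda)\xi$. A zero of $T$ therefore has order two, and
$$
\frac{\xi T'}T=1-\frac{4\chi\,[1+(4-\lambda)\xi/e]+4\xi^2}{D}.
$$
If $e^3\le6\xi\chi$, the right side is at most $-1-4\xi^2/D$, as required.

To verify this condition, use $40\xi^2\ge\lambda D\ge2\lambda$ and $e\le\lambda/(2\xi)$. These give $e\le10\xi$ and $e^2\le5\lambda$, so $e^3\le5\xi$ when $\lambda\le1/10$. When $\lambda=1$, the function $e=(1-3\xi^2)/(2\xi)$ is decreasing and equals $73/60$ at $\xi=0.3$. The inequality $38\xi^2\ge2+e^2$ then forces $\xi>0.3$. Hence $e^3<1.81<6\xi\chi$. ∎

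From now on we write $\xi=\cot\varphi$ and regard $T$ as a map of $\varphi\in(0,\pi)$. A full step is $\varphi\mapsto2\varphi\bmod\pi$. For a finite set $\Sigma\subset[0,\pi]$, let $\Delta(\varphi)=\min\{1,\operatorname{dist}(\varphi,\Sigma)\}$.

**Lemma A.2** *Given $\delta>0$ and $J$, there is an $M\ge1$ such that, for every $\Sigma$ with at most $J$ points, the set*
$$
\Gamma=\Big\{\varphi:\ \prod_{j=0}^k\Delta(T^j\varphi)\ge M^{-(k+1)}\text{ for all }k\ge0\Big\}
$$
*has a complement in $(0,\pi)$ of measure less than $\delta$.*

*Proof.* We use the following form of the Lasota–Yorke theorem ([8], [16]). Suppose that an interval map is monotone and $C^1$ on each open interval of a finite partition, that $\inf|T'|>1$, and that $1/|T'|$ has bounded variation. Then the iterated images of Lebesgue measure have uniformly bounded densities, whose Cesàro means converge in $L^1$ to an invariant density.

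Let $V=|\xi|/(1+\xi^2)=|\sin2\varphi|/2$. For a small rational $\gamma>0$, let $\nu$ be the probability measure proportional to $V^{\gamma-1}d\varphi$. In the coordinate given by the distribution function of $\nu$, the derivative of $T$ has modulus
$$
E\cdot(V\circ T/V)^\gamma. \tag{A3.2}
$$
Near $\xi=0$ and $\xi=\pm\infty$, we have $E\ge1$ and $V\circ T/V=2|\cos2\varphi|\ge3/2$. On the remaining compact set, Lemma A.1 gives $\inf E>1$. There we also have $V\circ T/V\ge E^{-2}/K$, since zeros have order at most two. Thus (A3.2) has infimum greater than one when $\gamma$ is small. Its reciprocal is bounded and semialgebraic in $\xi$, hence piecewise monotone and of bounded variation. The cited theorem applies once the partition is also cut at the zeros of $T$.

Let $\nu_\infty$ be the resulting invariant measure, and let $Y$ be the set where its bounded density is positive. Given $\delta'>0$, choose $k_0$ with $\nu(T^{-k_0}Y)>1-\delta'$. This is possible because these numbers have Cesàro limit one.

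Put $f=-\log\Delta$ and $f^*=\sup_k(k+1)^{-1}\sum_{j\le k}f\circ T^j$. Hölder's inequality gives $\int f\,d\nu\le KJ$, uniformly in $\Sigma$. By the maximal ergodic theorem, $\nu_\infty\{f^*>M'\}\le KJ/M'$. The restriction of $T^{k_0}_*\nu$ to $Y$ is absolutely continuous with respect to $\nu_\infty$. For large $M'$, independent of $\Sigma$, we therefore have
$$
\nu\{f^*\circ T^{k_0}>M'\}<2\delta',\qquad\nu\Big\{\sum_{j<k_0}f\circ T^j>M'\Big\}\le\frac{KJk_0}{M'}<\delta'.
$$
Outside these two sets, $\sum_{j\le k}f\circ T^j\le2M'(k+1)$ for all $k$. Lebesgue measure is at most $K\nu$, so we may take $\delta'$ small and $M=\exp(2M')$. ∎

#### One step near the line

With $x=\varepsilon\xi$ and $y=\varepsilon^2z$,
$$
H/\varepsilon^2=\big(1+\xi^2+\varepsilon^2\alpha(z,z),\ \ (I+\varepsilon\xi C)z+\varepsilon^2\beta(z,z)\big).
$$
Let $\Sigma$ consist of the following angles:

- $0$, $\pi/2$, and $\pi$;
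- those at which an acceptance test or a comparison in rule (Q) is an equality on the line;
- those at which $1+\varepsilon\xi\operatorname{Re}c=0$ for an eigenvalue $c$ of $C$.

The number of these angles is bounded independently of $\mu$.

**Lemma A.3** *There are constants $K,p$ such that, for $\varphi\notin\Sigma$ and $|z|\le\Delta(\varphi)^p/K$, the iteration at $(\varphi,z)$ is defined and makes the same decisions as at $(\varphi,0)$. It has the form*
$$
\varphi^+=T(\varphi)+\mathsf A(\varphi,z)z,\qquad z^+=\mathsf B(\varphi,z)z,
$$
*where $\mathsf A$, $\mathsf B$, and their first derivatives are bounded by $K\Delta^{-p}$. For a full step, the bounds on $\mathsf B$ and its first derivatives improve to $K\varepsilon\Delta^{-p}$. Also $\Delta^p/K\le|T'|\le K$ and $|T''|\le K$.*

*Proof.* Each eigenvalue $c$ satisfies
$$
|1+\varepsilon\xi c|\ge|\sin\varphi+\varepsilon\operatorname{Re}c\,\cos\varphi|\ge\Delta/K .
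$$
Also $|\xi|^{\pm1}\le K/\Delta$. By Cramer's rule, the inverse Jacobian at $z=0$ is bounded by $K\Delta^{-p}$ for some $p$. After increasing $K$ and $p$, a Neumann series extends this bound to the stated region. The Newton step $(\sigma,w)$ in the variables $(\xi,z)$, and its derivatives through order two, obey bounds of the same form.

Normalize the squared acceptance tests by $\|F\|^2$. Each decision is then the sign of an expression that reduces at $z=0$ to a nonzero rational function of $\xi$, independent of $\mu$. By the choice of $\Sigma$, its modulus there is at least a constant times a power of $\Delta$. Its sign is unchanged in the stated region, after a further increase of $K$ and $p$. The denominator in (2.2) is bounded below as noted in §2.2. Hence $\lambda$ and $\varphi^+=\operatorname{arccot}(\xi+\lambda\sigma)$ satisfy derivative bounds of the same form, and integration in $z$ gives $\mathsf A$.

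The second Newton equation gives
$$
z+w=\big(I+\varepsilon\xi C+2\varepsilon^2\beta(z,\cdot)\big)^{-1}\big(\varepsilon^2\beta(z,z)-\varepsilon\sigma Cz\big).
$$
Together with $z^+=(1-\lambda)z+\lambda(z+w)$, this proves the claims about $\mathsf B$.

Finally, each branch of $T$ is analytic in $\varphi$ up to its endpoints. Its derivative vanishes only where $e=0$ in Lemma A.1. There $\hat\theta=1/2$, so this point belongs to $\Sigma$. ∎

#### Capture of curves near the line

Call an initial point *captured* if its iterates are all defined and satisfy conclusions 1–4 of Theorem 5.3.

**Lemma A.4** *For each $\delta>0$ there is an $\varepsilon_1>0$ with the following property. Let $\varepsilon<\varepsilon_1$, and let $z=\zeta(\varphi)$ be a $C^1$ curve over an interval $I\subset(0,\pi)$, with $|\zeta|,|\zeta'|\le\varepsilon_1$. Then $(\varphi,\zeta(\varphi))$ is captured for all $\varphi\in I$ outside a set of measure at most $3\delta$.*

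*Proof.* Take $M$ and $\Gamma$ from Lemma A.2.

In the region of Lemma A.3, a shortened step can occur only when $|\xi|<1$. There $\|F\|/\varepsilon^2$ lies between two positive constants. Each shortened step reduces $\|F\|$ by a factor at most $1-t\lambda_{\min}$. Hence there is an $N$, independent of $\mu$, such that any $N$ consecutive steps in this region include a full step.

Let $\Lambda$ denote constants that may depend on $M$ but not on $k$, $\varepsilon$, or $\varepsilon_1$. Write $\mathcal N_k$ for any quantity bounded by $(\Lambda\varepsilon_1^{1/N})^{k+1}$. For small $\varepsilon_1$, we have $\Lambda^{k+1}\mathcal N_k=\mathcal N_k$ and $\sum_{j\ge k}\mathcal N_j=\mathcal N_k$. Moreover, $\mathcal N_k$ can be made smaller than any prescribed $\Lambda^{-(k+1)}$, for all $k$ at once.

*Step 1: contraction.* Let $(\varphi_j,z_j)$ be the iterates from $(\varphi,\zeta(\varphi))$. Let $G_k$ be the set of $\varphi\in I$ for which they exist through index $k$ and
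$$
\prod_{j=0}^i\Delta(\varphi_j)\ge(2M)^{-(i+1)}\qquad(0\le i\le k). \tag{A3.3}
$$
On $G_k$, induction with Lemma A.3 gives
$$
|z_k|=|\mathsf B_{k-1}\cdots\mathsf B_0\zeta|\le\Lambda^k\varepsilon_1^{1+\lfloor k/N\rfloor}=\mathcal N_k .
$$
Since $\Delta(\varphi_k)\ge(2M)^{-(k+1)}$, the point $(\varphi_k,z_k)$ lies in the region of that lemma. This continues the induction and shows that the next iterate exists.

Let primes on iterates denote derivatives with respect to the initial angle. The chain rule bounds $|\varphi_j'|$ and $|z_j'|$ by $\Lambda^{k+1}$ for $j\le k+1$. Differentiating the product for $z_k$ then gives $z_k'=\mathcal N_k$. Consequently,
$$
\varphi_{k+1}-T(\varphi_k)=\mathcal N_k,\qquad(\varphi_{k+1}-T(\varphi_k))'=\mathcal N_k. \tag{A3.4}
$$
These estimates remain valid with $4M$ in place of $2M$. By the derivative bound and continuity, moving the initial angle within $I$ by a suitable $\Lambda^{-(k+1)}$ moves each $\varphi_j$, $j\le k$, by less than $\Delta(\varphi_j)/2$. The estimates therefore hold, with the same branches, on such a neighborhood of each point of $G_k$.

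*Step 2: comparison with orbits on the line.* For $\varphi\in G_k$, pull $\varphi_{k+1}$ back by the branches of $T$ at $\varphi_k,\dots,\varphi_0$. Within $\Delta(\varphi_j)/2$ of $\varphi_j$, we have $|T'|\ge\Delta(\varphi_j)^p/K$. By (A3.3), (A3.4), and backward induction, the pulled-back point at index $j$ exists and differs from $\varphi_j$ by at most
$$
\sum_{i=j}^k\Lambda^{i+1}\mathcal N_i=\mathcal N_j<\Delta(\varphi_j)/4. \tag{A3.5}
$$
Call the point at index zero $g_{k+1}(\varphi)$, and set $g_0(\varphi)=\varphi$.

The same construction applies to every point between $T(\varphi_k)$ and $\varphi_{k+1}$. It defines a local inverse $P$ of $T^{k+1}$ with $|P'|,|P''|\le\Lambda^{k+1}$. Thus
$$
e_k:=g_{k+1}-g_k=P(\varphi_{k+1})-P(T(\varphi_k))
$$
satisfies $e_k=\mathcal N_k$ and $e_k'=\mathcal N_k$ on the neighborhoods from Step 1.

It follows that $e_k$ has Lipschitz constant $\mathcal N_k$ on all of $G_k$. For points closer than $\Lambda^{-(k+1)}$ we use the derivative bound, and otherwise we use the bound on $e_k$ itself. Extend $e_k$ to $\mathbb R$ with the same supremum and Lipschitz bounds, and set
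$$
g(\varphi)=\varphi+\sum_{k\ge0}e_k(\varphi).
$$
For small $\varepsilon_1$, the sum has modulus at most $\delta/4$ and Lipschitz constant at most $1/2$. Thus $g^{-1}$ has Lipschitz constant at most $2$, and the set of $\varphi\in I$ with $g(\varphi)\notin\Gamma$ has measure at most $2(\delta+\delta/2)=3\delta$.

*Step 3: capture.* Suppose that $g(\varphi)\in\Gamma$. We show by induction that $\varphi\in G_k$ for all $k$, starting from $G_{-1}=I$.

If $\varphi\in G_{k-1}$, then $g(\varphi)-g_k(\varphi)=\mathcal N_k$. Through index $k$, the orbit of $g(\varphi)$ stays at least $M^{-(k+1)}$ from $\Sigma$. Since $|T'|\le K$, the orbit of $g_k(\varphi)$ follows the same branches and stays within $K^k\mathcal N_k$ of it. With (A3.5) and $T^kg_k(\varphi)=\varphi_k$, we obtain
$$
|\varphi_j-T^jg(\varphi)|\le\mathcal N_j\le\tfrac12\Delta(T^jg(\varphi))\qquad(j\le k).
$$
This implies (A3.3), completing the induction.

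Hence $z_k\to0$ geometrically, which is conclusion 1. By (A1.1), $\liminf H_0\ge\varepsilon^2$, which gives conclusion 2. With only finitely many recovery steps, $\|F\|$ would tend to zero geometrically, so conclusion 3 follows.

For conclusion 4, note that (A3.4) gives $|\varphi_{k+1}-T(\varphi_k)|\le\Delta(\varphi_k)/2$. An iterate near $\pi/2$ is therefore sent near $\{0,\pi\}$. Near that set, the distance from it grows at each step by a factor between $3/2$ and $5/2$. Thus infinitely many iterates satisfy $1/K\le|\xi_k|\le K$. For small $\varepsilon$, the Jacobian on this part of the line is nonsingular. ∎

#### Reaching the line

It suffices to show that the uncaptured fraction tends to zero along any sequence with $\rho\to0$ and $\varepsilon/\rho\to0$. Since $a_\mu-u_*=o(\rho)$, the ball lies in $|(x,y)|\le K\rho$, a set of comparable volume. Parametrize initial points by
$$
(x,y)=\rho\,\omega\,(1,\bar y),\qquad\omega\ne0 .
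$$
For almost every $\bar y$, we have $\bar y\ne0$ and $1+\alpha(\bar y,\bar y)\ne0$ at $\mu=0$. Fix such a $\bar y$ and a real $\omega_0\ne0$. By Fubini's theorem and dominated convergence, it is enough to show that the set of uncaptured real $\omega$ with $|\omega-\omega_0|\le|\omega_0|/4$ has measure tending to zero.

Call a family of points *regular with vector $\bar z$* if it is holomorphic on the complex disc $|\omega-\omega_0|<|\omega_0|/2$, is real for real $\omega$, and satisfies uniformly there
$$
x=\rho\,(b\omega+o(1)),\qquad y=x^2(\bar z+o(1))
$$
for real constants $b\ne0$ and $\bar z$.

*The first step.* The Newton equations give
$$
x+\sigma=\frac{x^2+\alpha(y,y)}{2x}+o(\rho),\qquad y+w=\beta(y,y)-\sigma Cy+O(\rho^3).
$$
For real $\omega$, the residual falls from order $\rho$ to $O(\rho^2)$, so the full step is accepted. The new family is regular.

*A bounded number of further steps.* On a regular family, $\sigma=-x(1+o(1))/2$ and $w=-y+o(\rho^2)$. The trial residuals satisfy
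$$
F(u+\lambda s)/x^2\to S_0\big((1-\lambda/2)^2,\ (1-\lambda)\bar z\big),
$$
and this limit is independent of $\omega$.

The final factor $\lambda$ is given by one of finitely many rational formulas in squared norms, which we extend as complex quadratic forms. Discard formulas that are used at only finitely many terms of our sequence. By the lower bound following (2.2), the denominators of the others have nonzero limits after division by $x^4$. Each remaining formula is therefore eventually holomorphic on the disc, and it converges uniformly to a constant $\lambda\in[\lambda_{\min},1]$. It produces a regular family with vector
$$
\frac{1-\lambda}{(1-\lambda/2)^2}\,\bar z,
$$
whose norm is at most $(1-\lambda_{\min}^2/4)|\bar z|$.

Once $\bar z$ is small, the limiting residual ratio for a full step is less than $1/2$. That step is accepted and gives $\bar z=0$. Thus, after a bounded number of steps, the iterate for each real $\omega$ belongs to one of finitely many regular families with $\bar z=0$. It suffices to treat one such family.

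*Descent to the scale $\varepsilon$.* Write $x=\varepsilon\cot\varphi$ with complex $\varphi$ near zero. Initially $\varphi=\varepsilon(1+o(1))/(\rho b\omega)$ and $|y|/|x|^2=o(1)$. As long as $|\varphi|\le1/8$ and $|y|\le|x|^2$, a full step gives
$$
x^+=\frac{x^2-\varepsilon^2}{2x}+O(|x|^3),\qquad|y^+|\le K|x||y| .
$$
Hence $|x|/3\le|x^+|\le2|x|/3$, the ratio $|y|/|x|^2$ does not increase, and $\varphi^+=2\varphi(1+O(|x|^2))$. For real $\omega$ these steps are accepted, since the residual ratio is $(1+\xi^2)/(4\xi^2)+o(1)<1/2$.

Choose $j$ so that $b'=2^j\varepsilon/(\rho b\omega_0)$ satisfies $1/64<|b'|\le1/32$. The sum of $|x|^2$ over these $j$ steps is $O(\rho^2)$. After them, uniformly on the disc,
$$
\varphi=b'\,\frac{\omega_0}{\omega}\,(1+o(1)),\qquad z=y/\varepsilon^2=o(1).
$$
Cauchy's estimates give the corresponding limits for the derivatives on $|\omega-\omega_0|\le|\omega_0|/4$. On this real interval, $\omega\mapsto\varphi$ is therefore bi-Lipschitz with uniform constants. After adding $\pi$ to $\varphi$ if necessary, the family is a curve $z=\zeta(\varphi)$ with $\zeta,\zeta'\to0$ uniformly. By Lemma A.4, the measure of its uncaptured part tends to zero. This proves Theorem 5.3. ∎
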